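\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb}
\title{The mass needed to remove a solitary wave of NLS\\ from a distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HS}{\mathrm{HS}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}
\maketitle

\begin{abstract}
The focusing cubic NLS on $(0,1)$ with zero boundary conditions is controlled from a single subinterval at distance $d>0$ from the midpoint. For large $\mu$, its ground state has mass about $4\sqrt\mu$. We show that every control which steers the ground state to zero in a fixed time must first raise the mass to $(\frac83-o(1))\,d\mu/\log\mu$, and we construct controls for which $(8+o(1))\,d\mu/\log\mu$ is never exceeded. For all control times $T$ bounded away from zero, the least possible peak mass is of order $\sqrt\mu+\mu/\log(T\sqrt\mu)$. The lower bound rests on the Lax pair and a subharmonicity argument, the construction on multi-solitons with a prescribed boundary trace.
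\end{abstract}

\section{Introduction}

The qualitative control theory of the 1D cubic Schr\"odinger equation (NLS) is by now well developed. Lange and Teismann \cite{LT} proved exact controllability in large time in an $H^1$--neighbourhood of the nonlinear ground state. Rosier and Zhang \cite{RZ} treated small data in arbitrary time. Laurent \cite{Lau} treated arbitrary $L^2$ data in a time depending on their size, by first damping the solution. On the circle, Niu and Xiang \cite{NX} recently obtained global controllability in arbitrary time, by injecting very large wave packets. These results do not say whether a long wait or a large excursion of the state is \emph{necessary}. We show that, for the problem of \cite{LT}, one of the two is, and we determine the trade-off between them. The system is
\begin{subequations}\label{NLS}
\begin{align}
iy_t&=-y_{xx}-|y|^2y+\mathbf 1_{\Omega'}(x)u(t,x)\qquad(x\in(0,1),\ t\in(0,T)),\\
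y(t,0)&=y(t,1)=0,\\
y(0,x)&=\phi_\mu(x),
\end{align}
\end{subequations}
where the ground state $\phi_\mu$ is the positive solution of
\[
-\phi''+\mu\phi-\phi^3=0,\qquad\phi(0)=\phi(1)=0 .
\]
We write $\|\cdot\|$ for the spatial $L^2$ norm and call $\|y\|^2$ the mass. As $\mu\to\infty$, the ground state concentrates at $x=\frac12$, and $\|\phi_\mu\|^2\sim4\sqrt\mu$. As in \cite{LT}, the control region is an interval. We assume that its closure misses the midpoint, so that, after a reflection,
\begin{equation}\label{d}
\Omega'=(\omega_1,\omega_2)\subset(0,1),\qquad d:=\tfrac12-\omega_2>0 .
\end{equation}
All controls $u\in L^2((0,T)\times\Omega')$ are admitted, whatever their size. We study the least peak mass of a trajectory that ends at zero,
\[
\M(\mu,T):=\inf\Big\{\max_{0\le t\le T}\|y(t)\|^2\ \Big|\ y\text{ solves \eqref{NLS} for some }u,\text{ and }y(T)=0\Big\}.
\]

\begin{thm}\label{T1}
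Let $\Omega'$ satisfy \eqref{d} and let $T_0>0$. There exist $C$ and $\mu_0$ such that, for all $\mu\ge\mu_0$ and $T\ge T_0$,
\begin{equation}\label{order}
\frac1C\Big(\sqrt\mu+\frac{\mu}{\log(T\sqrt\mu)}\Big)\le\M(\mu,T)\le C\Big(\sqrt\mu+\frac{\mu}{\log(T\sqrt\mu)}\Big).
\end{equation}
If $\mu\to\infty$ and $T=T(\mu)\ge T_0$ satisfies $\log T=o(\sqrt\mu)$, then
\begin{equation}\label{const}
\Big(\frac43-o(1)\Big)\frac{d\mu}{\log(T\sqrt\mu)}\le\M(\mu,T)\le\big(4+o(1)\big)\frac{d\mu}{\log(T\sqrt\mu)} .
\end{equation}
The upper bounds are achieved by controls in $C_c^\infty((0,T)\times\Omega')$.
\end{thm}

Thus a ground state of large mass $M$ can be removed in a fixed time only by passing through a state of mass at least of order $M^2/\log M$, and this order suffices. Below that threshold the local theorem of \cite{LT} cannot be extended beyond an exponentially small neighbourhood. If the mass may only grow by a bounded factor, the removal takes a time exponential in $M$ (Corollary \ref{Cor}). We know of no earlier bounds of this kind.

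The lower bound cannot come from linearization, since the admissible trajectories are far larger than $\phi_\mu$. We use instead the Lax pair of Zakharov and Shabat \cite{ZS} on the uncontrolled interval $(\omega_2,1)$, with its time part evaluated at the two ends as in \cite{FI}. The solitary wave makes the transfer matrix of this interval abnormally small at one value of the spectral parameter. To destroy this property, the time propagator at the end near $\Omega'$ must become exponentially large. The main step is to bound the propagator in terms of the mass alone. We do this on average over a small disc of spectral parameters and then appeal to subharmonicity. Eigenvalues of a Lax operator also appear as an obstruction to control in \cite{KdV}, for the different problem of local null controllability of KdV.

For the upper bound we prescribe the Neumann trace at the boundary and solve the equation in the $x$--direction. This is the flatness method; see \cite{MRR} for the linear Schr\"odinger equation and \cite{LR} for nonlinear heat equations. We use it only near $t=0$ and $t=T$. In between, the trajectory is an odd multi-soliton, obtained by the method of images \cite{BH,Zh}, whose mass is known exactly.

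In Section \ref{S2} we state a mass inequality (Theorem \ref{T2}) and a construction (Theorem \ref{T3}), and derive Theorem \ref{T1} from them. They are proved in Sections \ref{S3} and \ref{S4}. Section \ref{S5} lists open questions. The Appendix supplies the facts about the ground state, the Zakharov--Shabat problem and multi-solitons that are used along the way.

\section{Rescaling and proof of Theorem \ref{T1}}\label{S2}

Solutions of \eqref{NLS} are defined by odd periodic extension. For $u\in L^2((0,T)\times\Omega')$ there is a unique solution in Bourgain's class. It lies in $C([0,T];L^2)$, depends continuously on $u$, and is smooth if $u\in C_c^\infty((0,T)\times\Omega')$; see \cite{Bou,Lau}.

\subsection{Rescaling}
Put
\[
\kappa=\sqrt\mu,\qquad\tau=\mu T,\qquad\ell=(\tfrac12+d)\kappa,\qquad
y(t,x)=\sqrt2\,\kappa\,q\big(\mu t,\kappa(1-x)\big).
\]
Then $q$ is defined on $[0,\tau]\times[0,\kappa]$ and $\|y\|^2=2\kappa\|q\|^2$. Outside the rescaled control region $(\ell,\ell+|\Omega'|\kappa)$ it satisfies
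\begin{equation}\label{q}
iq_t+q_{xx}+2|q|^2q=0 .
\end{equation}
The ground state becomes a function $Q(x)=Q(\kappa-x)$ with
\begin{equation}\label{Qode}
Q''=Q-2Q^3,\qquad Q'^2=c^2+Q^2-Q^4,\qquad c:=Q'(0).
\end{equation}
For large $\kappa$ we have, with an absolute constant $C$ (Appendix \ref{AQ}),
\begin{equation}\label{Qest}
C^{-1}\le c\,e^{\kappa/2}\le C,\qquad Q(x)\le Ce^{-|x-\kappa/2|},\qquad
\big|\,\|Q\|^2-2\,\big|\le Ce^{-\kappa/2}.
\end{equation}

The two halves of Theorem \ref{T1} come from the following results. In the first, $N$ measures the peak mass in units of one solitary wave.

\begin{thm}\label{T2}
There are absolute constants $C$ and $\mu_0$ with the following property. Let $\Omega'$ satisfy \eqref{d}, and let $\mu\ge\mu_0$, $T>0$, $N\ge1$. If a solution of \eqref{NLS} satisfies $\|y(t)\|^2\le4N\sqrt\mu$ on $[0,T]$, then
\begin{equation}\label{ineq}
\|y(T)\|^2\ge4\sqrt\mu\,\Big[1-C^N\Big(2+\frac{\mu T}{N}\Big)^{3N+1}e^{-d\sqrt\mu}\Big].
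\end{equation}
\end{thm}

\begin{thm}\label{T3}
Let $\Omega'$ satisfy \eqref{d}. Fix $T_0>0$ and $0<\varepsilon<|\Omega'|$ with $d+4\varepsilon<\frac12$. For large $\kappa=\sqrt\mu$ and $T_0\le T\le e^{\varepsilon\kappa}$, there is a control $u\in C_c^\infty((0,T)\times\Omega')$ such that $y(T)=0$ and
\begin{equation}\label{up}
\max_{0\le t\le T}\|y(t)\|^2\le(1+o(1))\,4\kappa\Big(\frac{(d+2\varepsilon)\kappa}{\log(\kappa^{1-\varepsilon}T)}+3\Big),
\end{equation}
where $o(1)\to0$ as $\kappa\to\infty$, uniformly in $T$.
\end{thm}

\subsection{Proof of Theorem \ref{T1}}
Let $\Lambda=\log(\kappa T)$, which tends to infinity uniformly for $T\ge T_0$. Take a solution with $y(T)=0$, and any $N\ge1$ that is admissible in Theorem \ref{T2}. Then
\begin{equation}\label{nec}
d\kappa\le(3N+1)\log(2+\tau/N)+CN .
\end{equation}
Fix $\theta\in(0,1)$ and suppose that $3N+1\le\theta d\kappa/\Lambda$. Increasing $N$, we may assume equality. Then $N=o(\kappa)$ and $\tau/N\le4\kappa T\Lambda/(\theta d)$, so $\log(2+\tau/N)\le(1+o(1))\Lambda$. The right side of \eqref{nec} is thus at most $(\theta+o(1))d\kappa$, which is impossible for large $\kappa$. Hence
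\[
3N+1\ge(1-o(1))\,d\kappa/\Lambda\qquad\text{for }N=\max\Big\{1,\ \frac{\max_t\|y(t)\|^2}{4\kappa}\Big\}.
\]
If $\Lambda=o(\kappa)$, this is the lower bound in \eqref{const}. Together with $\|y(0)\|^2\ge3\kappa$ it gives the lower bound in \eqref{order} for all $T\ge T_0$.

Since $\log(\kappa^{1-\varepsilon}T)\ge(1-\varepsilon)\Lambda+\varepsilon\log T_0$, Theorem \ref{T3} gives the upper bound in \eqref{order} for $T\le e^{\varepsilon\kappa}$. It also gives the one in \eqref{const}, because $\varepsilon$ is arbitrarily small. For $T>e^{\varepsilon\kappa}$, extension by zero yields $\M(\mu,T)\le\M(\mu,e^{\varepsilon\kappa})\le C\kappa$. \hfill$\Box$

\subsection{Consequences}
\begin{cor}\label{Cor}
Fix $\Omega'$ satisfying \eqref{d} and let $\mu\to\infty$.
\begin{enumerate}
\item[(i)] Fix $T$. Trajectories with peak mass $o(\mu/\log\mu)$ satisfy
\begin{equation}\label{loss}
\|y(T)\|^2\ge\|\phi_\mu\|^2-e^{-(d-o(1))\sqrt\mu},
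\end{equation}
and $d$ cannot be replaced by a larger number in \eqref{loss}. An $H^1$--ball about $e^{i\mu T}\phi_\mu$ that is reachable under such a mass bound has radius at most $e^{-(d-o(1))\sqrt\mu}$.
\item[(ii)] Fix $T$. Every control with $y(T)=0$ satisfies
\[
\|u\|^2_{L^1(0,T;L^2)}\ge(\tfrac83-o(1))\,d\mu/\log\mu .
\]
\item[(iii)] Fix $N\ge1$ and impose $\|y(t)\|^2\le4N\sqrt\mu$. Lowering the mass to $2\sqrt\mu$ takes time at least $\exp\big((d-o(1))\sqrt\mu/(3N+1)\big)$. If $N\ge N_0(\Omega')$, zero can be reached in time $\exp(\sqrt\mu/N)$.
\end{enumerate}
\end{cor}
\textit{Proof.} (i) Apply \eqref{ineq} with $N=o(\kappa/\log\kappa)$ and use \eqref{Qest}. For the radius, consider the targets $(1-\delta)e^{i\mu T}\phi_\mu$ and note that $\|\phi_\mu\|_{H^1}$ grows polynomially. The optimality of $d$ is shown in Section \ref{sharpd}.

(ii) Combine \eqref{const} with $\|y(t)\|\le\|\phi_\mu\|+\|u\|_{L^1(0,T;L^2)}$.

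(iii) The first assertion follows from \eqref{ineq}. The second follows from \eqref{up} when $N\ge\max\{7,1/\varepsilon\}$. \hfill$\Box$

\section{The mass inequality}\label{S3}

This section proves Theorem \ref{T2}. By approximation we may assume that $u\in C_c^\infty$, so that $q$ is smooth. All constants $C$ in this section are absolute. For matrices, $|\cdot|$ is the operator norm and $|\cdot|_\HS$ the Hilbert--Schmidt norm.

\subsection{The Lax pair and its spectral properties}\label{Spec}
Equation \eqref{q} is equivalent to $U_t-V_x+[U,V]=0$ for all $z\in\C$, where
\[
U=\begin{pmatrix}z&q\\-\bar q&-z\end{pmatrix},\qquad
V=\begin{pmatrix}2iz^2+i|q|^2&2izq+iq_x\\-2iz\bar q+i\bar q_x&-2iz^2-i|q|^2\end{pmatrix}.
\]
The terms of $V$ containing $q_x$ or $|q|^2$ are skew-Hermitian. Therefore
\begin{equation}\label{herm}
|V+V^*|\le8\,|\Re z\,\Im z|+4\,|\Re z|\,|q| .
\end{equation}

For a smooth potential $q$ on $[0,X]$, let $\Phi(z)$ be the matrix such that $\psi(0)=\Phi(z)\psi(X)$ for all solutions of $\psi_x=U\psi$. It is entire in $z$ and has determinant $1$. Put
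\[
a(z)=e^{-zX}\Phi_{22}(z).
\]
We need four properties, which are verified in Appendix \ref{AS}.
\begin{enumerate}
\item\label{p1} $|\Phi(z)|\le e^{X\Re z}$ for $\Re z\ge0$.
\item\label{p2} $\int_0^X|q|^2dx\ge2-4|a(\frac12)|$.
\item\label{p3} Let $K\ge8$ be an integer and $D=\{|z-\frac12|<1/K\}$. If $a_1,\dots,a_K$ belong to potentials with $\int_0^X|q|^2dx\le2N$, then
\[
\frac1{|D|}\int_D\max_{1\le k\le K}\log\frac1{|a_k(z)|}\,dA(z)\le\frac32N\log K+CN,
\]
where $dA$ is area measure.
\item\label{p4} If $q=Q$ and $\kappa/2\le X\le\kappa$, then $|\Phi(\frac12)|\le Ce^{(\kappa-X)/2}$.
\end{enumerate}

\subsection{Paths in $SL_2(\C)$}
Gronwall's inequality bounds a propagator by the exponential of $\int|V+V^*|$. The next lemma gives a bound that is linear in this integral. It is a matrix form of a familiar fact: in hyperbolic space, a path that stays near a large sphere must be exponentially longer than the distance between its ends.

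\begin{lem}\label{Lgeo}
Let $Y:[0,\tau]\to SL_2(\C)$ satisfy $Y_t=-YV$ with $\tr V=0$. Put $S=V+V^*$ and $n=|Y|_\HS^2$. Then $|(\log n)_t|\le|S|$ and
\[
|Y(0)^{-1}Y(\tau)|_\HS\le\frac{\max n}{\min n}\Big(2+\int_0^\tau|S|\,dt\Big).
\]
\end{lem}
\textit{Proof.} Let $H=YY^*$ and $\Pi=H/n$. We have $n=\tr H\ge2$ and $H_t=-YSY^*$, which gives the first assertion. At a given time, multiplication by constant unitary matrices reduces us to $Y=\mathrm{diag}(s,s^{-1})$ with $s>0$. Then
\[
(\Pi_{11})_t=-\frac{2S_{11}}{n^2},\qquad(\Pi_{12})_t=-\frac{S_{12}}n .
\]
Both $\Pi_t$ and $S$ are traceless and Hermitian, so $|\Pi_t|\le|S|/n$.

Let the indices $0,1$ refer to the times $0,\tau$. Since $\det\Pi=n^{-2}$,
\[
-|\Pi_0-\Pi_1|^2=\det(\Pi_0-\Pi_1)=n_0^{-2}+n_1^{-2}-\frac{\tr(H_0^{-1}H_1)}{n_0n_1}.
\]
Hence
\[
|Y_0^{-1}Y_1|_\HS^2=\tr(H_0^{-1}H_1)=n_0n_1\big(|\Pi_0-\Pi_1|^2+n_0^{-2}+n_1^{-2}\big).
\]
Now insert $|\Pi_0-\Pi_1|\le(\min n)^{-1}\int_0^\tau|S|\,dt$. \hfill$\Box$

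\subsection{Proof of \eqref{ineq}}
By hypothesis $\|q(t)\|^2\le2N$. We may assume $N<d\kappa$, since otherwise \eqref{ineq} is trivial for $C\ge e$.

\medskip\noindent{\sc Step 1. The two propagators.}
By averaging in $x$, there is a point $X\in[\ell-N,\ell]$ with $\int_0^\tau|q(t,X)|^2dt\le2\tau$. Then $\kappa/2<X\le\kappa$ and
\begin{equation}\label{len}
\int_0^\tau\big(1+|q(t,X)|\big)\,dt\le3\tau .
\end{equation}
Let $\Phi(t,z)$ and $a(t,z)$ belong to $q(t,\cdot)|_{[0,X]}$. Write $V_0$ and $V_X$ for $V$ at $x=0$ and $x=X$, and define
\[
P_t=V_0P,\qquad R_t=V_XR,\qquad P(0,z)=R(0,z)=I .
\]
No control acts on $[0,X]$, so $\Phi_t=V_0\Phi-\Phi V_X$. That is,
\begin{equation}\label{fact}
\Phi(t,z)=P(t,z)\,\Phi(0,z)\,R(t,z)^{-1}.
\end{equation}
Since $q(t,0)=0$, \eqref{herm} shows that $P(t,\frac12)$ is unitary. By \eqref{fact} and property \ref{p4},
\begin{equation}\label{aR}
|a(\tau,\tfrac12)|\le Ce^{\kappa/2-X}|R(\tau,\tfrac12)^{-1}|\le Ce^{N-d\kappa}\,|R(\tau,\tfrac12)^{-1}|_\HS .
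\end{equation}

\noindent{\sc Step 2. A bound for $R$ in terms of $a$.}
Let $K=\lceil8+\tau/N\rceil$ and let $z$ lie in the disc $D$ of property \ref{p3}. By \eqref{herm},
\[
|V_0+V_0^*|\le5/K,\qquad|V_X+V_X^*|\le3\big(1+|q(t,X)|\big).
\]
The first bound gives $|P^{\pm1}|^2\le e^{5\tau/K}\le e^{5N}$. Apply Lemma \ref{Lgeo} to
\[
Y=P^{-1}\Phi=\Phi(0,z)R^{-1},\qquad Y_t=-YV_X .
\]
By property \ref{p1} and the definition of $a$,
\[
e^{-5N}|a(t,z)|^2\le e^{-2X\Re z}\,n(t,z)\le2e^{5N}.
\]
Divide $[0,\tau]$ into $K$ intervals that contribute equally to the integral in \eqref{len}, and pick a time $t_k$ in each. These times do not depend on $z$. On each interval $\log n$ varies by at most $9\tau/K\le9N$. The lemma therefore gives
\begin{equation}\label{Rz}
\log|R(\tau,z)^{-1}|_\HS\le2\max_k\log\frac1{|a(t_k,z)|}+CN+\log(2+9\tau)\qquad(z\in D).
\end{equation}

\noindent{\sc Step 3. Averaging.}
The right side of \eqref{Rz} may be infinite at $z=\frac12$. But $R(\tau,z)^{-1}$ is entire, so the left side is subharmonic, and its value at $\frac12$ is at most its mean over $D$. Property \ref{p3} and the bound $2+9\tau\le9NK$ yield
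\[
|R(\tau,\tfrac12)^{-1}|_\HS\le C^NK^{3N+1}.
\]
Insert this in \eqref{aR}, note that $K\le5(2+\tau/N)$, and use property \ref{p2}. With a larger $C$ we obtain
\[
\|q(\tau)\|^2\ge2\Big[1-C^N(2+\tau/N)^{3N+1}e^{-d\kappa}\Big].
\]
Multiplication by $2\kappa$ gives \eqref{ineq}. \hfill$\Box$

\section{Null controls with small peak mass}\label{S4}

We write $q=e^{it}p$, so that \eqref{q} becomes
\begin{equation}\label{p}
p_{xx}=-ip_t+p-2|p|^2p .
\end{equation}
By the \emph{trace} of a solution with $p(t,0)=0$ we mean $h(t)=p_x(t,0)$. The stationary solutions $Q$ and $0$ have traces $c$ and $0$. The plan is to find a sum of few exponentials that is very close to $c$ near $t=0$ and very close to $0$ near $t=\tau$. Each exponential will cost one soliton.

\subsection{The Cauchy problem in the $x$--direction}
For a smooth function $f$ on a compact time interval $I$ and $r\ge0$, put
\[
[f]_r=\sum_{k\ge0}\frac{r^{2k}}{(2k)!}\,\sup_I|f^{(k)}| .
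\]
Since $\binom kj\le\binom{2k}{2j}$, Leibniz' rule gives $[fg]_r\le[f]_r[g]_r$.

\begin{lem}\label{Lside}
Let $\kappa$ be large, $0<L\le\kappa$ and $B\in\{0,Q\}$. Suppose that $h\in C^\infty(I)$ and $\eta:=[h-B'(0)]_L\le\kappa^{-1}e^{-L}$.
\begin{enumerate}
\item[(i)] There is a smooth solution $p$ of \eqref{p} on $I\times[0,L)$ with $p(t,0)=0$, trace $h$, and $|p-B|\le C\eta e^x$. The constant $C$ is absolute.
\item[(ii)] Let $J\subset I$ be a compact interval of positive length. If $\tilde p$ is a solution that is real-analytic near $J\times[0,L]$, vanishes at $x=0$ and has trace $h$ on $J$, then $p=\tilde p$ on $J\times[0,L)$.
\end{enumerate}
\end{lem}
\textit{Proof.} (i) The function $f=p-B$ is to satisfy $f_{xx}=-if_t+G(f)$, where $G(f)=f-2(|B+f|^2(B+f)-B^3)$. Define
\[
E(x)=\sum_{k\ge0}\frac{x^{2k+1}}{(2k+1)!}(-i\partial_t)^k .
\]
The binomial theorem gives $[E(x)g]_r\le x[g]_{r+x}$. We solve
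\begin{equation}\label{duh}
f(x)=E(x)\big(h-B'(0)\big)+\int_0^xE(x-s)\,G(f(s))\,ds,
\end{equation}
measuring $f(x)$ in the norm $[\,\cdot\,]_{L-x}$. On the ball of radius $\kappa^{-1/2}$ the map $G$ has Lipschitz constant at most $1+W(x)$, where $W=12B^2+12/\kappa$. Also $G(0)=0$, and $\int_0^LW\le C$ by \eqref{Qest}. Let $Z$ solve
\begin{equation}\label{Z}
Z(x)=\eta x+\int_0^x(x-s)(1+W(s))Z(s)\,ds .
\end{equation}
From $(Z+Z')'\le(1+W)(Z+Z')$ we get $Z\le C\eta e^x\le\kappa^{-1/2}$. By induction, the Picard iterates of \eqref{duh} starting at $0$, and their successive differences, are dominated by those of \eqref{Z}. They therefore converge to a solution with $[f(x)]_{L-x}\le Z(x)$. For $x<L$ the series converge locally uniformly with all $t$--derivatives and may be differentiated twice in $x$. This gives the differential equation, from which smoothness follows.

(ii) Take all norms over $J$ and let $\tilde f=\tilde p-B$. Analyticity gives $|\partial_t^k\tilde f|\le A^{k+1}k!$ on $J\times[0,L]$ for some $A$, so $\sup_x[\tilde f(x)]_L<\infty$. Iterate the identity
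\[
\tilde f(x)=x\big(h-B'(0)\big)+\int_0^x(x-s)\big(-i\tilde f_t+G(\tilde f)\big)\,ds
\]
in the term $\tilde f_t$. After $k$ steps the remainder is at most $L^{2k}A^{k+1}k!/(2k)!$, which tends to $0$. So $\tilde f$ solves \eqref{duh}. As $G$ is Lipschitz on bounded sets, Gronwall's inequality for $[f(x)-\tilde f(x)]_{L-x}$ gives $f=\tilde f$. \hfill$\Box$

\subsection{Multi-solitons with a prescribed trace}
The following lemma is derived in Appendix \ref{AM} from the classical soliton formulas.

\begin{lem}\label{Lsol}
Let $g_j(t)=\gamma_je^{s_jt}$ be finitely many exponentials with distinct $s_j>0$ and $\gamma_j\in\R\setminus\{0\}$. There is a real-analytic solution $p$ of \eqref{p} on $\R^2$, odd in $x$, with
\begin{equation}\label{solmass}
\int_0^\infty|p(t,x)|^2dx=2\sum_j\Re\sqrt{1-is_j}\,.
\end{equation}
Its trace is $h=\sum_jg_j\xi_j$, where the functions $\xi_j(t)$ satisfy
\begin{equation}\label{xi}
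\xi_j=1-\sum_{k,l}\frac{g_k\,g_l}{(s_j+s_k)(s_k+s_l)}\,\xi_l .
\end{equation}
\end{lem}

\subsection{Proof of Theorem \ref{T3}}\label{PT3}
All $o(\cdot)$ terms below are uniform for $T_0\le T\le e^{\varepsilon\kappa}$. Set
\[
L=\ell+\varepsilon\kappa,\quad\Delta=\kappa^{1+\varepsilon},\quad\sigma=e^{-\kappa/4},\quad
m=\lceil\kappa\rceil,\quad N=\Big\lceil\frac{(d+2\varepsilon)\kappa}{\log(\tau/\Delta)}\Big\rceil .
\]
Since $\tau/\Delta=\kappa^{1-\varepsilon}T\to\infty$, we have $N=o(\kappa)$.

\medskip\noindent{\sc Step 1. Choice of the exponentials.}
Let
\[
F(w)=A\int_0^ws^{m-1}(1-s)^{N-1}ds,\qquad A=N\binom{m+N-1}{N}.
\]
Then $F(1)=1$, and $A\le N(e(m+N)/N)^N=e^{o(\kappa)}$. The polynomial $F$ consists of the $N$ monomials of degrees $m,\dots,m+N-1$. The moduli of its coefficients add up to at most $2^NA=e^{o(\kappa)}$. Define
\[
g(t)=c\Big[1-(1-e^{\sigma t})^2-F\big(e^{(t-\tau)/\tau}\big)\Big]=\sum_{j=1}^{N+2}g_j(t).
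\]
The exponents $s_j$ are $\sigma$, $2\sigma$ and $m/\tau,\dots,(m+N-1)/\tau$. They are distinct, because $m/\tau\ge\kappa^{-1}e^{-\varepsilon\kappa}>2\sigma$, and the largest tends to $0$. Let $p$ and $h$ be given by Lemma \ref{Lsol}. By \eqref{solmass},
\begin{equation}\label{pmass}
\int_0^\infty|p|^2dx=(2+o(1))(N+2).
\end{equation}

\noindent{\sc Step 2. The trace near $t=0$ and $t=\tau$.}
Consider the complex discs $D_0=\{|t|\le2\Delta\}$ and $D_1=\{|t-\tau|\le2\Delta\}$. On both, $\sum|g_j|\le ce^{o(\kappa)}$. The matrix in \eqref{xi} therefore has $\ell^\infty$ operator norm at most
\[
\frac{(\sum|g_j|)^2}{4\sigma^2}\le e^{-\kappa/2+o(\kappa)}.
\]
By the Neumann series, $h$ extends holomorphically to both discs, and there $|h-g|\le ce^{-\kappa/2+o(\kappa)}$. On both discs we also have
\[
|1-e^{\sigma t}|^2\le C\sigma^2\tau^2\le e^{-(1/2-2\varepsilon)\kappa+o(\kappa)}.
\]
Let $w=e^{(t-\tau)/\tau}$. On $D_0$ we have $|w|\le e^{-1+o(1)}$, so $|F(w)|\le e^{-\kappa+o(\kappa)}$. On $D_1$ we have $|w-1|\le4\Delta/\tau$, so the choice of $N$ gives
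\[
|1-F(w)|\le A(1+4\Delta/\tau)^m(4\Delta/\tau)^N\le e^{-(d+2\varepsilon)\kappa+o(\kappa)}.
\]
Recall that $d+4\varepsilon<\frac12$ and $c\le Ce^{-\kappa/2}$. We conclude that
\begin{equation}\label{hsmall}
\sup_{D_0}|h-c|+\sup_{D_1}|h|\le e^{-L-\varepsilon\kappa+o(\kappa)}.
\end{equation}

\noindent{\sc Step 3. Matching in time.}
Let $I_0=[0,\Delta]$ and $I_1=[\tau-\Delta,\tau]$. We have
\[
\sum_k\frac{k!}{(2k)!}\Big(\frac{L^2}\Delta\Big)^k\le e^{L^2/\Delta}=e^{o(\kappa)} .
\]
By Cauchy's estimates, the bound in \eqref{hsmall} therefore holds for $[h-c]_L$ on $I_0$ and for $[h]_L$ on $I_1$.

Fix a Gevrey cutoff $\chi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$, with $|\chi^{(k)}|\le C^{k+1}k!^{1+\varepsilon/2}$. Then
\[
[\chi(\cdot/\Delta)]_\kappa\le C\sum_k\frac{(C\kappa^{1-\varepsilon})^k}{k!^{1-\varepsilon/2}}
\le C\exp\big(C\kappa^{(1-\varepsilon)/(1-\varepsilon/2)}\big)=e^{o(\kappa)}.
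\]
So Lemma \ref{Lside} applies, with $\eta e^L\le e^{-\varepsilon\kappa+o(\kappa)}$, to the traces
\[
c+\chi\Big(\frac t\Delta\Big)(h-c)\ \text{ on }I_0\quad(B=Q),\qquad
\chi\Big(\frac{\tau-t}\Delta\Big)h\ \text{ on }I_1\quad(B=0).
\]
By part (ii), the first solution equals $Q$ near $t=0$ and $p$ near $t=\Delta$. The second equals $p$ near $t=\tau-\Delta$ and $0$ near $t=\tau$. Using $p$ in between, we get a smooth solution $p_1$ of \eqref{p} on $[0,\tau]\times[0,L)$ that goes from $Q$ to $0$. Its mass is at most $2+o(1)$ on $I_0\cup I_1$, and is bounded by \eqref{pmass} at all other times.

\medskip\noindent{\sc Step 4. Matching in space.}
It remains to remove the tail of $Q$ on the other side of the control region. Apply Lemma \ref{Lside} on $I_0$ with $B=0$, length $\kappa-\ell=(\frac12-d)\kappa$ and trace $c(1-\chi(t/\Delta))$. This is allowed, since $\eta e^{\kappa-\ell}\le e^{-d\kappa+o(\kappa)}$. The solution $p_2$ is exponentially small. By part (ii) it equals $Q$ near $t=0$ and vanishes near $t=\Delta$. Extend it by zero for $t\ge\Delta$.

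Take a smooth $0\le\rho\le1$ with $\rho=1$ for $x\le\ell+\varepsilon\kappa/3$ and $\rho=0$ for $x\ge\ell+2\varepsilon\kappa/3$, and set
\begin{equation}\label{glue}
q(t,x)=e^{it}\big[\rho(x)\,p_1(t,x)+(1-\rho(x))\,p_2(t,\kappa-x)\big].
\end{equation}
This function is smooth and vanishes at $x=0$ and $x=\kappa$. It equals $e^{it}Q$ near $t=0$ and $0$ near $t=\tau$. Because $\varepsilon<|\Omega'|$, the defect $iq_t+q_{xx}+2|q|^2q$ has compact support in $(0,\tau)\times(\ell,\ell+|\Omega'|\kappa)$. After rescaling, it is the required control. Finally $\|q(t)\|^2\le(2+o(1))(N+2)$ for all $t$, which gives \eqref{up}. \hfill$\Box$

\subsection{Optimality of the exponent in \eqref{loss}}\label{sharpd}
Fix $T$ and keep the notation of Section \ref{PT3}. Let $\delta=e^{-(d+2\varepsilon)\kappa}$ and $\lambda=1-\delta$. In place of the multi-soliton use
\[
p=\lambda Q(\lambda x)e^{i(\lambda^2-1)t},\qquad h=\lambda^2c\,e^{i(\lambda^2-1)t}.
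\]
On $D_0$ we have $|h-c|\le Cc\,\delta\Delta$, as required in \eqref{hsmall}. Step 3, carried out on $I_0$ only, gives a solution $p_1$ that starts at $Q$ and equals $p$ for $t\ge\Delta$. Use \eqref{glue} with $p_2=Q$. The peak of $\|q\|^2$ is $2+o(1)$. By convexity and \eqref{Qode}, \eqref{Qest},
\[
\|q(\tau)\|^2\le\lambda\|Q\|^2+\int_\ell^\kappa\big|Q(x)^2-\lambda^2Q(\lambda x)^2\big|\,dx
\le(1-\delta)\|Q\|^2+C\delta\kappa^2e^{-2d\kappa}.
\]
So the mass of $y$ decreases by more than $e^{-(d+2\varepsilon)\kappa}$, where $\varepsilon$ is arbitrarily small. \hfill$\Box$

\section{Concluding remarks}\label{S5}
The following questions are not settled here.
\begin{itemize}
\item The constants in \eqref{const} differ by a factor $3$. We do not know whether $\M(\mu,T)\log\mu/\mu$ converges for fixed $T$.
\item Theorem \ref{T2} uses that the solitary wave lies between the control region and a reflecting boundary, since this is what bounds $P$. The proof does not cover the circle, or controls acting on both sides of the wave.
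\item Both bounds use integrability. It would be interesting to know the order of $\M$ for other nonlinearities, or in the presence of an external potential.
\end{itemize}

\begin{center}{\Large\bf Appendix}\end{center}
\appendix

\section{The ground state}\label{AQ}
We prove \eqref{Qest}. Write $c^2=\alpha^2(1+\alpha^2)$ with $\alpha>0$. By \eqref{Qode}, $Q$ increases on $[0,\kappa/2]$ from $0$ to $\sqrt{1+\alpha^2}$, and
\[
x=\int_0^{Q(x)}\frac{ds}{\sqrt{(s^2+\alpha^2)(1+\alpha^2-s^2)}}\qquad(0\le x\le\kappa/2).
\]
In particular $\kappa\le\pi/\alpha$, so $\alpha<\frac12$ for large $\kappa$. The integrand differs from $(s^2+\alpha^2)^{-1/2}$ by a function whose $L^1$ norm is bounded uniformly in $\alpha$; to see this, treat $s\le\frac12$ and $s\ge\frac12$ separately. Hence
\[
x=\operatorname{arsinh}\big(Q(x)/\alpha\big)+O(1).
\]
Taking $x=\kappa/2$ gives the first estimate in \eqref{Qest}, and the second follows. Since $0\le s-s^2(s^2+\alpha^2)^{-1/2}\le\alpha$, we also get
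\[
\|Q\|^2=2\int_0^{\sqrt{1+\alpha^2}}\frac{s^2\,ds}{\sqrt{(s^2+\alpha^2)(1+\alpha^2-s^2)}}=2\sqrt{1+\alpha^2}+O(\alpha),
\]
which is the third.

\section{Verification of the properties in Section \ref{Spec}}\label{AS}

\subsection{A trace inequality}
We recall one half of the classical trace formula \cite{ZS,FT}. Let $M=\int_0^X|q|^2dx$. We have $a(z)=v_2(0)$, where
\[
v_1'=2zv_1+qv_2,\qquad v_2'=-\bar qv_1,\qquad v(X)=(0,1).
\]
Since $(|v|^2)'=4\Re z\,|v_1|^2$, it follows that $|v|\le1$, and so $|a|\le1$, for $\Re z\ge0$. The equation
\[
v_2(x)=1-\int_x^X\bar q(s)\int_s^Xe^{2z(s-s')}q(s')v_2(s')\,ds'\,ds
\]
gives $a(z)=1-M/(2z)+o(1/z)$ as $z\to+\infty$. Let $z_j$ be the zeros of $a$ in $\Re z>0$, and put $m_j=2\Re z_j$. The canonical factorization of bounded analytic functions provides a measure $\nu\ge0$ with
\begin{equation}\label{riesz}
\log\frac1{|a(z)|}=\sum_j\log\Big|\frac{z+\bar z_j}{z-z_j}\Big|+\int_\R\frac{\Re z}{|z-is|^2}\,d\nu(s).
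\end{equation}
There is no term proportional to $\Re z$, because $a\to1$ as $z\to+\infty$. Multiplying by $z$ and letting $z\to+\infty$, Fatou's lemma gives
\begin{equation}\label{trace}
\sum_jm_j+\nu(\R)\le M/2 .
\end{equation}

\subsection{Proofs of the properties}

\noindent\textbf{\ref{p1}.} This holds because $U+U^*=2\Re z\;\mathrm{diag}(1,-1)$.

\medskip\noindent\textbf{\ref{p2}.} We may assume $M<2$. The function $b(s)=\log\frac{1+s}{1-s}$ is increasing and superadditive on $[0,1)$, and $b(s)\ge2s$. At $z=\frac12$, the $j$-th term of \eqref{riesz} is at most $b(m_j)$ and the integral is at most $2\nu(\R)$. By \eqref{trace},
\[
|a(\tfrac12)|\ge e^{-b(M/2)}=\frac{2-M}{2+M}\ge\frac{2-M}4 .
\]

\noindent\textbf{\ref{p3}.} Let $z\in D$, $\beta=2\Re z\in[\frac34,\frac54]$ and $r_j=|z-z_j|$. The $j$-th term of \eqref{riesz} is at most $\log(1+m_j/r_j)$. If $r_j\ge\frac18$, this is at most $8m_j$. If $r_j<\frac18$, then $|m_j-\beta|\le2r_j$ and $\frac12\le m_j\le\frac32$, so
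\[
\log\Big(1+\frac{m_j}{r_j}\Big)\le\log\frac2{r_j}
\le\frac{m_j}\beta\log\frac1{r_j}+\frac{2r_j}\beta\log\frac1{r_j}+\log2
\le\frac{m_j}\beta\log\frac1{r_j}+4m_j .
\]
The integral in \eqref{riesz} is at most $\frac83\nu(\R)$. Now let $\varrho=K^{-3/2}$ and use $\log^+(1/r)\le\log(1/\varrho)+\log^+(\varrho/r)$. Since $\beta\ge1-2/K$, we have $\beta^{-1}\log K\le\log K+C$. With \eqref{trace} we obtain
\[
\log\frac1{|a(z)|}\le\frac32N\log K+CN+\frac43\sum_jm_j\log^+\frac{\varrho}{|z-z_j|}.
\]
As $\int_\C\log^+(\varrho/|z|)\,dA=\pi\varrho^2/2$, the last sum has mean at most $N\varrho^2K^2/2=N/(2K)$ over $D$. Bound the maximum of the $K$ sums belonging to $a_1,\dots,a_K$ by their total. This contributes at most $CN$ to the mean.

\medskip\noindent\textbf{\ref{p4}.} Let $q=Q$ and $z=\frac12$, and let $\Psi'=U\Psi$, $\Psi(0)=I$. The matrix $\Psi$ is real and $\Phi=\Psi(X)^{-1}$. Write
\[
\Psi\Psi^{\top}=\begin{pmatrix}w_0+w_1&w_2\\w_2&w_0-w_1\end{pmatrix}.
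\]
Then $|\Phi|_\HS^2=|\Psi(X)|_\HS^2=2w_0(X)$, and
\[
w_0'=w_1,\qquad w_1'=w_0+2Qw_2,\qquad w_2'=-2Qw_1,\qquad w_0^2=1+w_1^2+w_2^2 .
\]
By \eqref{Qode}, the function $w_0Q-w_1Q'+w_2Q^2$ has derivative zero. It vanishes at $x=0$, so $w_0Q=w_1Q'-w_2Q^2$. Put $\Gamma=(c^2+Q^2)^{1/2}=(Q'^2+Q^4)^{1/2}$. It follows that
\[
\Big(\frac{w_0}\Gamma\Big)'=\frac{Q^2(w_1Q^2+w_2Q')}{\Gamma^3},
\]
and Lagrange's identity gives
\[
(w_1Q^2+w_2Q')^2=(w_0^2-1)\Gamma^2-w_0^2Q^2\le c^2w_0^2 .
\]
Thus $(w_0/\Gamma)'\le c\,w_0/\Gamma$. By \eqref{Qest},
\[
w_0(X)\le e^{cX}\,\Gamma(X)/c\le C\big(1+Q(X)/c\big)\le Ce^{\kappa-X}.
\]

\section{Multi-solitons: proof of Lemma \ref{Lsol}}\label{AM}
We use the reflectionless solutions of \eqref{q} in the following form. Let $\mathcal Z\subset\C$ be a finite set with $\mathcal Z\cap(-\bar{\mathcal Z})=\emptyset$. For $\zeta\in\mathcal Z$ let $e_\zeta=C_\zeta e^{2\zeta x+4i\zeta^2t}$ with $C_\zeta\ne0$. For every $(t,x)\in\R^2$ there is a unique pair of rational functions with
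\begin{equation}\label{RH}
f_1(z)=1+\sum_\zeta\frac{\bar e_\zeta\,f_2(-\bar\zeta)}{z+\bar\zeta},\qquad
f_2(z)=\sum_\zeta\frac{e_\zeta\,f_1(\zeta)}{z-\zeta}.
\end{equation}
The function $q=-2\lim_{z\to\infty}zf_2$ is a real-analytic solution of \eqref{q}, and
\begin{equation}\label{RH2}
\int_\R|q|^2dx=4\sum_\zeta|\Re\zeta|,\qquad
\partial_xf_2(z)=2zf_2(z)+q\,\overline{f_1(-\bar z)} .
\end{equation}
For $\mathcal Z\subset\{\Re z>0\}$ these are the formulas of Zakharov and Shabat \cite{ZS,FT}. The general case reduces to this one by the usual substitution
\[
(f_1,f_2)\mapsto(\beta f_1,\beta^{-1}f_2),\qquad\beta(z)=\prod_{\Re\zeta<0}\frac{z+\bar\zeta}{z-\zeta},
\]
which leaves $q$ unchanged. It keeps each $\zeta$ with $\Re\zeta>0$, with coefficient $e_\zeta/\beta(\zeta)^2$. It replaces each $\zeta$ with $\Re\zeta<0$ by $-\bar\zeta$, with coefficient $1/(\beta'(-\bar\zeta)^2\bar e_\zeta)$.

Now let $z_j=\frac12\sqrt{1-is_j}$, so that $4iz_j^2=i+s_j$. Take
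\[
\mathcal Z=\{\pm z_j\},\qquad C_{\pm z_j}=\mp\frac{\gamma_j}{8z_j}.
\]
This set is admissible because $\Im z_j^2<0$ for all $j$. We have $e_{-\zeta}(t,-x)=-e_\zeta(t,x)$, so uniqueness in \eqref{RH} gives $f_k(t,-x,-z)=f_k(t,x,z)$ for $k=1,2$. Hence $p=e^{-it}q$ is odd in $x$, and \eqref{solmass} follows from \eqref{RH2}.

At $x=0$ the functions $f_1,f_2$ are even in $z$. With $\xi_j=f_1(z_j)$, the system \eqref{RH} becomes
\[
f_2(z)=-\frac{e^{it}}4\sum_l\frac{g_l\,\xi_l}{z^2-z_l^2},\qquad
f_1(z)=1+\frac{e^{-it}}4\sum_k\frac{g_k\,f_2(\bar z_k)}{z^2-\bar z_k^2}.
\]
Since $16(z_j^2-\bar z_k^2)(\bar z_k^2-z_l^2)=(s_j+s_k)(s_k+s_l)$, this yields \eqref{xi}. Finally $q(t,0)=0$, so the coefficient of $1/z$ in the second identity of \eqref{RH2} gives
\[
q_x(t,0)=-4\lim_{z\to\infty}z^2f_2(z)=e^{it}\sum_lg_l\,\xi_l .
\]
This is the asserted formula for the trace. \hfill$\Box$

\end{document}
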